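# A SQUARE-ROOT LAW FOR THE BIAS OF DIALOGUE OFF-POLICY EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user model makes small mistakes at every turn, and a compact dialogue state yields only approximate importance weights. Anonymous (2026) bounds the resulting bias of a doubly robust estimator by their product. In units of the return range, the bound has order $T\varepsilon\kappa$, for $T$ turns, per-turn model error $\varepsilon$ and error $\kappa$ of the fitted weights. We show that this product can be beaten. Our estimator calibrates trimmed means of the user model's predictions against the logs. If the *best* weights in a given class have Hellinger error $\kappa$, its large-sample error is $O(\kappa\min\{T\varepsilon,\sqrt{T\varepsilon}\})$. No weight-fitting error remains. More generally, for an $L_p$ weight error with $1\le p\le2$, the large-sample minimax error has order $\min\{1,\kappa T\varepsilon,\kappa(T\varepsilon)^{1/p}\}$. One estimator attains all these rates without knowing $p$, $\varepsilon$, $\kappa$ or the logging probabilities. The guarantees are statistical and assume exact access to the user model's distributions.

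## 1 INTRODUCTION

A simulated user can be convincing for one turn and misleading over a whole conversation. Logs of real conversations can repair its predictions, but they must first be reweighted towards the controller under evaluation. The weights are usually computed from a short summary of the dialogue, so they are imperfect too.

Anonymous (2026) analyses this situation for IM-DR, a marginalised doubly robust (DR) estimator whose summary contains an intent belief. That paper's main result, its Theorem 5.5, gives

$$\mathrm{Bias}\le T(T+1)R_{\max}\,\varepsilon_U\,(\bar\varepsilon_w+L\varepsilon_{\rm cal}+\bar\varepsilon_{\rm abs}).\tag{1}$$

The four errors belong to the user model, the weight fit, the intent posterior and the abstraction. A sharper analysis of IM-DR would gain little. Its bias can reach half of (1), and it can be a constant fraction of the return range even with a perfect state and unlimited data (Proposition 5.7).

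We therefore change the estimator, and obtain three results.

1. The term $\bar\varepsilon_w$ disappears from (1), at the cost of a factor two and a sampling term that vanishes with the number of logs.
2. For weight errors measured in a quadratic distance, the factor $T\varepsilon_U$ improves to $\min\{T\varepsilon_U,\sqrt{T\varepsilon_U}\}$. Over long conversations, $T^2R_{\max}\varepsilon_U$ thus becomes $T^{3/2}R_{\max}\sqrt{\varepsilon_U}$.
3. These rates are minimax optimal, as are the rates for a scale of distances between $L_1$ and Hellinger.

The square root has a simple source. A trimmed mean under the user model misses the true mean by $O(\sqrt{\varepsilon_U})$ true standard deviations. If the value predictions are also calibrated, the corresponding variances have a bounded sum over the conversation. Section 4 enforces calibration without losing the accuracy of the trimmed mean.

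## 2 BACKGROUND AND NOTATION

**Conversations.** A user with intent $z$ interacts with a controller for $T$ turns. At turn $t$ the history is $h_t$, the act is $a_t$ and the reward satisfies $|r_t|\le R_{\max}$. Conversations that end early are padded with an absorbing state. We want the expected return $V(\pi')$ of a target controller $\pi'$. Returns lie in an interval of length $G=2TR_{\max}$.

**Two kinds of state.** An *information state* $x_t$ is a function of the intent and history that suffices for the user's next response and the target's next act (Assumption 5.1). The setting of Anonymous (2026) is $x_t=(z,h_t)$, and we allow coarser choices. Write $d'_t$ and $d^b_t$ for the laws of $(x_t,a_t)$ under the target and logging controllers, both with the true user.

An *abstract state* $s_t=\varphi(x_t)$ is any summary, sufficient or not. Its occupancy ratio $\omega^\varphi_t$ is the density of the target law of $(s_t,a_t)$ with respect to the logging law.

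**The errors in (1).** Let $\omega_t\le W$ be the occupancy ratio of the abstract state built from the true intent posterior. Let $\tilde\omega_t$ be the same function evaluated at the implemented posterior, and let $\hat w_t$ be the fitted weight. Norms are in $L_2(d_t^b)$.

- The fitting error is $\bar\varepsilon_w=\max_t\|\hat w_t-\tilde\omega_t\|_2$.
- A Lipschitz assumption gives $\|\tilde\omega_t-\omega_t\|_2\le L\varepsilon_{\rm cal}$.
- The abstraction error $\bar\varepsilon_{\rm abs}$ is the largest total mass of $|d'_t-\omega_td^b_t|$ over $t$.

**A scale of weight errors.** For nonnegative weights $w=(w_t)_{t\le T}$, define

$$\mu_t=d'_t+w_td^b_t,\qquad \xi_t=\frac{\mathrm d|d'_t-w_td^b_t|}{\mathrm d\mu_t}\in[0,1],\qquad \kappa_p(w)=\Big(\frac1T\sum_t\int\xi_t^p\,\mathrm d\mu_t\Big)^{1/p}.$$

Thus $\xi_t$ is the relative error of the weight, and $\kappa_1$ is its average $L_1$ error. The quantity $\kappa_2^2$ is the average triangular discrimination, which is equivalent to squared Hellinger distance. By data processing, none of these errors increases when the full history is replaced by a coarser information state that determines $w$.

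## 3 RELATED WORK

**Doubly robust evaluation.** Sequential and marginalised DR are due to Jiang & Li (2016) and Kallus & Uehara (2020). Hao et al. (2024) study abstractions that preserve the policy value, and (1) accounts for approximate ones. Gu et al. (2026) and Gu (2026) separate approximation error from fitting error in static semiparametric problems. Our question is how the approximation error accumulates over turns.

**Evaluation from a weight class.** The closest result known to us is the fitted occupancy-ratio evaluation of van der Laan & Kallus (2026), which needs no value class. For a bounded convex class of log-ratios in a discounted problem, its limiting KL error is at most a constant times the effective horizon times the best-in-class KL error.

Read $T$ for that horizon and $\kappa^2$ for that KL error, which is at least $\kappa_2^2/2$. Pinsker's inequality then gives a value error of order $G\kappa\sqrt T$. Using those weights in DR with a user model gives $G\kappa\sqrt T\cdot T\varepsilon_U$. Our finite-horizon bound improves the better of these two rates by a factor of order $\min\{\sqrt T,\varepsilon_U^{-1/2}\}$, and needs no convexity.

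**Borrowed tools.** The ingredients below are known.

- Testing Bellman residuals against weights appears in Uehara et al. (2020) and Zanette & Wainwright (2022). Kim et al. (2022) show that, for one-step problems, a predictor passing such tests competes with the best weights in a class.
- Bellman calibration is studied by van der Laan & Kallus (2025).
- We pass our tests by defensive forecasting (Vovk et al., 2005). Noarov & Roth (2026) use it with related orthogonality tests.
- The robustness of trimmed means is classical; see Lugosi & Mendelson (2021).
- Summing conditional variances along a trajectory follows Azar et al. (2013).
- Our lower bound hides a covariate among many rare values, in the manner of Robins & Ritov (1997) and Balakrishnan et al. (2023).

What we add is their combination into an estimator with error sublinear in $T\varepsilon_U$, and the matching lower bounds.

## 4 METHOD: TRIMMED AND CALIBRATED EVALUATION

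**Inputs.** The estimator receives $n$ logged conversations, the target, a user model $\hat P_t(\mathrm dr,\mathrm dx'\mid x,a)$ and a failure probability $\beta\in(0,1)$. It also receives a dictionary $\mathcal F$ of $M$ bounded nonzero sequences $f=(f_t(x,a))_{t\le T}$, chosen independently of the logs. It will compete with every nonnegative weight sequence in their span. Put

$$H_f=\sum_t\|f_t\|_\infty,\qquad v_f=\sum_t\|f_t\|_{L_2(d^b_t)}.$$

The algorithm does not use $v_f$. If $(s_t,a_t)$ takes at most $S$ values per turn, the *cell dictionary* consists of the at most $TS$ indicators of a turn, abstract state and act.

In this section and Appendices A.1–A.4, rewards are rescaled by $r\mapsto(r+R_{\max})/G$. Then $r_t\in[0,1/T]$, and returns from turn $t$ lie in $[0,B_t]$ with $B_t=(T-t+1)/T$. The output is mapped back to the original units.

**Trimmed predictions.** We make one run for each radius $\eta\in\mathcal E=\{1/n,2/n,\dots,1\}$. Before reading conversation $j$, the run builds functions $Q_t$ and $V_t(x)=\mathbb E_{a\sim\pi'}Q_t(x,a)$ backwards from $V_{T+1}=0$. We suppress the indices $\eta,j$ when possible.

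Fix $(t,x,a)$, and let $\hat F^{-1}$ be the quantile function of $r+V_{t+1}(x')$ under the user model. For $0\le\theta\le1/4$ set

$$U^\theta=\frac1{1-2\theta}\int_\theta^{1-\theta}\hat F^{-1}(u)\,\mathrm du,\qquad J=[U^0-\eta B_t,\;U^0+\eta B_t]\cap[0,B_t].$$

We will choose $Q_t(x,a)$ in the band $J$.

**Three kinds of test.** The *features* of a proposed prediction $q\in J$ are

$$\psi=1,\qquad \psi=q,\qquad \psi=\frac{U^\theta-q}{3\theta}\quad(\theta\in\mathcal E,\ \eta\le\theta\le1/4).\tag{2}$$

They test for mean error, miscalibration and inferiority to a trimmed mean, respectively. Since $|U^\theta-U^0|\le2\theta$, all features lie in $[-1,1]$. The score of conversation $j$ is

$$Z_j(f,\psi)=\sum_tf_t(x_t,a_t)\,\psi_t\big(x_t,a_t,Q_t(x_t,a_t)\big)\,\delta_t,\qquad \delta_t=r_t+V_{t+1}(x_{t+1})-Q_t(x_t,a_t).$$

It satisfies $|Z_j|\le H_f$.

**The estimator.** Open an account for every $f$, every $\psi$ and every stake $\lambda\in\{\pm2^{-i}/H_f:1\le i\le n\}$. Its wealth is $K_j=\prod_{k\le j}(1+\lambda Z_k(f,\psi))>0$. In round $j$, define the affine function

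$$g_{t,x,a}(q)=\sum_{f,\psi,\lambda}\lambda\,K_{j-1}(f,\psi,\lambda)\,f_t(x,a)\,\psi_t(x,a,q).$$

Take $Q_t(x,a)$ to be the right endpoint of $J$ if $g\ge0$ there. Otherwise take the left endpoint if $g\le0$ there. In the remaining case take the unique zero of $g$ in $J$. This ensures

$$g_{t,x,a}(Q_t)\,(y-Q_t)\le0\qquad\text{for every }y\in J.\tag{3}$$

> **Algorithm 1**
>
> 1. For each $\eta\in\mathcal E$ and $j=1,\dots,n$, build $Q^{(j)},V^{(j)}$ as above. Then read conversation $j$ and update the accounts.
> 2. Accept a run if its final wealth, averaged over accounts, is at most $3/\beta$.
> 3. Select the smallest accepted $\eta$, or $\eta=1$ if none is accepted.
> 4. Return $\hat V=\frac1n\sum_jV_1^{(j)}(x_1^{(j)})$ from the selected run.

## 5 THEORY

Complete proofs are in Appendix A. Spaces are standard Borel and all functions are measurable.

**Assumption 5.1 (Information state).** The logs are i.i.d. and record $(x_t,a_t,r_t)_{t\le T}$. Under both controllers, $x_1$ has the same unknown law, and $(r_t,x_{t+1})$ has conditional law $P_t(\cdot\mid x_t,a_t)$ given the past and $a_t$. The target's act distribution depends only on $(t,x_t)$.

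**Assumption 5.2 (Known model).** The target and the kernels $\hat P_t$ are known, and the model obeys the reward bound.

The logger may be unknown and history dependent. The model error
$$\varepsilon_U=\sup_{t,x,a}\mathrm{TV}\big(P_t(\cdot\mid x,a),\hat P_t(\cdot\mid x,a)\big)$$
is unknown as well. Let $\bar\varepsilon\le\varepsilon_U+1/n$ be the smallest element of $\mathcal E$ that is at least $\varepsilon_U$.

Our bound lets each part of the weight error be charged in whichever norm is cheaper:

$$\Omega(w)=\inf_{\substack{\xi_t\le\xi'_t+\xi''_t\\ \xi'_t,\xi''_t\ge0}}\Big\{\bar\varepsilon\sum_t\int\xi'_t\,\mathrm d\mu_t+\Big(\bar\varepsilon\sum_t\int(\xi''_t)^2\,\mathrm d\mu_t\Big)^{1/2}\Big\}.$$

For $w=\sum_fc_ff$, the sampling error is governed by

$$\Lambda=\log\frac{18n^3M}{\beta},\qquad \alpha(w)=\sum_f|c_f|\Big(6v_f\sqrt{\Lambda/n}+4H_f\Lambda/n\Big).$$

**Theorem 5.3 (Error relative to the best weights).** *Under Assumptions 5.1 and 5.2, with probability at least $1-\beta$, Algorithm 1 satisfies*

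$$|\hat V-V(\pi')|\le\min\Big\{15\,G\,\Omega(w),\ \ 2T(T+1)R_{\max}\,\bar\varepsilon\,\max_t\!\int\!\xi_t\,\mathrm d\mu_t\Big\}+G\big(\alpha(w)+\sqrt{\Lambda/n}\big)\tag{4}$$

*simultaneously for all nonnegative $w=\sum_fc_ff$.*

*Proof sketch.* Work in rescaled units. The error is essentially the sum of the mean Bellman residuals $\Delta_t$ under the target. The first test makes the $w$-weighted sum small, which leaves $\sum_t\int|\Delta_t|\xi_t\,\mathrm d\mu_t$. The band gives $|\Delta_t|\le2\bar\varepsilon$. The second test bounds the total conditional variance by a constant. The third transfers the accuracy of the trimmed mean to $Q_t$, so that $\sum_t\int\Delta_t^2\,\mathrm d\mu_t=O(\bar\varepsilon)$, with no factor $T$. These last two estimates depend on one another through the weight error, and we solve them jointly. □

The error never exceeds $G$. Taking $\beta=1/n$ therefore turns (4) into a bound on mean absolute error, and hence on bias, with an extra term $G/n$. For the cell dictionary and weights at most $W$, the sampling term in (4) is at most

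$$\mathrm{rem}_n=G\Big(6T\sqrt{SW\Lambda/n}+4TSW\Lambda/n+\sqrt{\Lambda/n}\Big).$$

**Corollary 5.4 (The dialogue bound).** *In the setting of (1), use the cell dictionary of the implemented state. With probability at least $1-\beta$,*

$$|\hat V-V(\pi')|\le2T(T+1)R_{\max}\,\bar\varepsilon\,(L\varepsilon_{\rm cal}+\bar\varepsilon_{\rm abs})+\mathrm{rem}_n.$$

*If also $\tilde\omega_t\ge\omega_0$ for all $t$ and some $\omega_0\in(0,W]$, then on the same event*

$$|\hat V-V(\pi')|\le30\,T^2R_{\max}\,\bar\varepsilon\,\bar\varepsilon_{\rm abs}+30\,T^{3/2}R_{\max}\sqrt{\bar\varepsilon/\omega_0}\;L\varepsilon_{\rm cal}+\mathrm{rem}_n.$$

The next form needs no lower bound on the weights, no Lipschitz condition and no reference to the true posterior.

**Corollary 5.5 (Rates).** *For every $p\in[1,2]$ and every nonnegative $w$ with $\kappa_p(w)\le1$,*

$$\Omega(w)\le2\,\kappa_p(w)\min\{T\bar\varepsilon,(T\bar\varepsilon)^{1/p}\}.$$

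*In particular, suppose $\omega^\varphi\le W$ and $\kappa_p(\omega^\varphi)\le\kappa\le1$. With the cell dictionary and probability at least $1-\beta$,*

$$|\hat V-V(\pi')|\le30\,G\,\kappa\min\{T\bar\varepsilon,(T\bar\varepsilon)^{1/p}\}+\mathrm{rem}_n.$$

**Theorem 5.6 (Lower bounds).** *There is a universal $c>0$ with the following property. Fix $T,n\ge1$, $p\in[1,2]$ and $\varepsilon,\kappa\in(0,1]$, and put*

$$\Phi=\min\{1,\ \kappa T\varepsilon,\ \kappa(T\varepsilon)^{1/p}\}.$$

*Call a problem admissible if it has two acts, at most six abstract states, act ratios and occupancy ratios at most $4$, $\varepsilon_U\le\varepsilon$ and $\kappa_p(\omega^\varphi)\le\kappa$.*

*(i) Consider any estimator given the logs, the target, the user model and $\varphi$. On some admissible problem, with $x_t$ the full history, its error is at least $cG\Phi$ with probability at least $1/3$.*

*(ii) Suppose the estimator also knows the logging controller, and $T\ge4\log_2(32n)$. On some admissible problem, with a coarser information state, its error is at least $cG\Phi\,(1+\varepsilon\log_2(32n))^{-1/p}$ with probability at least $1/3$.*

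Corollary 5.5 and part (i) show that, for fixed $S\ge12$ and $W\ge4$, **the minimax mean absolute error as $n\to\infty$ is $G\Phi$ up to universal constants.** Part (ii) shows that, over general information states, logged probabilities remove at most a logarithmic factor from this term until $n$ is exponential in $T$.

**Proposition 5.7 (IM-DR does not attain these bounds).**

*(a) For all $T$ and $\varepsilon,\kappa\in(0,1]$, there are a problem with $\varepsilon_U=\varepsilon$ and $\varepsilon_{\rm cal}=\bar\varepsilon_{\rm abs}=0$, and weights with $\bar\varepsilon_w=\kappa$ and $\kappa_2\le\kappa$, for which IM-DR has bias $T(T+1)R_{\max}\varepsilon\kappa/2$.*

*(b) Suppose the weights equal the model's target occupancy divided by the logged occupancy, as in an exact version of the IM-DR classifier. If $T\varepsilon\le1/2$, there is a problem with $\varepsilon_U=\varepsilon$ and $\varepsilon_{\rm cal}=\bar\varepsilon_{\rm abs}=0$ on which the bias is at least $(T^3-T)R_{\max}\varepsilon^2/4$.*

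At $\varepsilon=1/(2T)$, the bias in (b) has order $G$. The error of Algorithm 1 on that problem tends to zero.

**Limitations.** Algorithm 1 uses nested means and quantiles of the user model. On a full history tree, direct computation is exponential in $T$, whereas IM-DR needs only a few rollouts. We report no experiments and do not claim that the sampling term is optimal.

We improve the form (1) of the earlier theorem. Its intermediate form, in terms of the model's realised residuals, can be smaller on particular problems.

Finally, the rates concern the case where good weights must be found in a class. If a single good sequence is supplied, reweighting the rewards already has bias at most $G\kappa_1$. Clipped cumulative ratios supply one when probabilities are logged and the weight error is small on full histories. This is why Theorem 5.6(ii) uses a coarser information state.

## 6 CONCLUSION

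The product of model error and weight error describes the DR formula, but it does not always describe the evaluation problem. The weight-fitting error can be removed. What remains grows linearly in $T\varepsilon_U$ under an $L_1$ approximation condition, and only as its square root under a Hellinger condition once $T\varepsilon_U>1$. Both rates are optimal. We leave open whether the square-root rate can be reached with polynomially many rollouts.

## A PROOFS

For a given run and round, let $Y_t(x,a)$ and $\sigma_t^2(x,a)$ be the mean and variance of $r+V_{t+1}(x')$ under the true kernel $P_t(\cdot\mid x,a)$. Put $\Delta_t=Y_t-Q_t$. Since $r+V_{t+1}\in[0,B_t]$,

$$Y_t\in[0,B_t],\qquad |Y_t-U^0_t|\le\varepsilon_UB_t.\tag{5}$$

The symbol $\mathbb E'$ denotes expectation over a fresh target conversation, with these functions held fixed.

### A.1 TWO TELESCOPING RELATIONS

**Lemma A.1.** *In every run and round,*

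$$V(\pi')-\mathbb E'V_1(x_1)=\sum_t\mathbb E'\Delta_t,\qquad \sum_t\mathbb E'[\sigma_t^2+\Delta_t^2]\le2-2\sum_t\mathbb E'[Q_t\Delta_t].$$

*Proof.* We have $\mathbb E'\Delta_t=\mathbb E'r_t+\mathbb E'V_{t+1}-\mathbb E'V_t$. Summing gives the first relation, which is standard.

For the second, let $y=r_t+V_{t+1}(x_{t+1})$. Then $y^2-V_{t+1}^2=r_t(y+V_{t+1})\le2/T$. Jensen's inequality gives $\mathbb E'V_{t+1}^2\le\mathbb E'Q_{t+1}^2$, with $Q_{T+1}=0$. Hence

$$\mathbb E'[\sigma_t^2+\Delta_t^2+2Q_t\Delta_t+Q_t^2]=\mathbb E'y^2\le\mathbb E'Q_{t+1}^2+2/T.$$

Sum over $t$ and discard $\mathbb E'Q_1^2\ge0$. □

### A.2 TRIMMED MEANS

**Lemma A.2.** *If $\varepsilon_U\le\theta\le1/4$, then $|Y_t-U_t^\theta|\le\min\{4\theta,\sqrt{8\theta}\,\sigma_t\}$ at every $(x,a)$.*

*Proof.* Let $F$ be the true distribution function of $r+V_{t+1}(x')$. It differs from $\hat F$ by at most $\theta$ everywhere. Therefore $F^{-1}(u-\theta)\le\hat F^{-1}(u)\le F^{-1}(u+\theta)$ for $\theta<u<1-\theta$. The upper inequality gives

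$$(1-2\theta)(U^\theta_t-Y_t)\le\int_{2\theta}^1(F^{-1}-Y_t)=\int_0^{2\theta}(Y_t-F^{-1})\le\min\{2\theta,\sqrt{2\theta}\,\sigma_t\}.$$

The last step uses boundedness and Cauchy–Schwarz. The lower inequality gives the same bound for $Y_t-U_t^\theta$. Finally, $1-2\theta\ge1/2$. □

### A.3 THE SELECTED RUN PASSES ITS TESTS

For functions $h=(h_t^{(j)})$ indexed by round and turn, write

$$\langle h\rangle'=\frac1n\sum_{j,t}\int h_t^{(j)}\,\mathrm dd'_t,\qquad \langle h\rangle_w=\frac1n\sum_{j,t}\int h_t^{(j)}w_t\,\mathrm dd^b_t.$$

Features are evaluated at $q=Q_t(x,a)$.

**Lemma A.3.** *With probability at least $1-\beta$, the selected run satisfies:*

1. *$\eta\le\bar\varepsilon$;*
2. *$|\langle\psi\Delta\rangle_w|\le\alpha(w)$ for each of its features $\psi$ and each $w=\sum_fc_ff$;*
3. *$|\hat V-V(\pi')|\le|\langle\Delta\rangle'|+\sqrt{\Lambda/n}$.*

*Proof.* Let $\mathbb E_{j-1}$ condition on the first $j-1$ conversations. These determine all functions used in round $j$. There are $n$ runs, each with at most $6n^2M$ accounts.

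*Claim 1.* In the run $\eta=\bar\varepsilon$, (5) gives $Y_t\in J$ everywhere. The total wealth changes in round $j$ by $\sum_tg_{t,x_t,a_t}(Q_t)\delta_t$. By (3), its conditional mean is

$$\sum_t\int g_{t,x,a}(Q_t)(Y_t-Q_t)\,\mathrm dd_t^b\le0.$$

The final average wealth thus has expectation at most one. By Markov's inequality, this run is accepted with probability at least $1-\beta/3$. On that event the selected run is an accepted run with $\eta\le\bar\varepsilon$. Each of its accounts has $\log K_n\le\Lambda$.

*Claim 2.* Fix a run and an account, and put $m_j=\mathbb E_{j-1}Z_j$. Then $n^{-1}\sum_jm_j=\langle\psi\Delta\rangle_f$. Minkowski's inequality gives $\mathbb E_{j-1}Z_j^2\le v_f^2$. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$,

$$\mathbb E_{j-1}(1+\lambda Z_j)^{-1}\le\exp(-\lambda m_j+2\lambda^2v_f^2).$$

So $K_n^{-1}\exp(\lambda\sum_jm_j-2n\lambda^2v_f^2)$ has expectation at most one. With probability at least $1-\beta/3$, it is at most $e^\Lambda$ for all runs and accounts. Using both signs of the stake, the selected run then satisfies

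$$|\langle\psi\Delta\rangle_f|\le2\lambda v_f^2+\frac{2\Lambda}{n\lambda}\qquad\text{for every positive stake }\lambda.$$

Choose the largest stake not exceeding $\lambda_*=\sqrt{\Lambda/n}/v_f$, with $\lambda_*=\infty$ if $v_f=0$. One exists because $v_f\le H_f$ and $2^{-n}\le\sqrt{\Lambda/n}$. It is at least $\min\{\lambda_*/2,1/(2H_f)\}$. The right side is then at most $6v_f\sqrt{\Lambda/n}+4H_f\Lambda/n$. Linearity in $f$ proves the claim.

*Claim 3.* Each $V_1^{(j)}(x_1^{(j)})$ lies in $[0,1]$ and has conditional mean $\mathbb E'V_1^{(j)}(x_1)$. By the Azuma–Hoeffding inequality, the averages of these two sequences differ by at most $\sqrt{\Lambda/n}$ in all runs, except with probability $2ne^{-2\Lambda}\le\beta/3$. Apply the first relation of Lemma A.1. □

### A.4 PROOF OF THEOREM 5.3

Work on the event of Lemma A.3; the remaining argument is deterministic. Fix $w\ge0$ in the span and abbreviate $\Omega=\Omega(w)$ and $\alpha=\alpha(w)$. Define

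$$\|h\|^2=\langle h^2\rangle'+\langle h^2\rangle_w,\qquad [h]=\frac1n\sum_{j,t}\int|h^{(j)}_t|\,\xi_t\,\mathrm d\mu_t.$$

By the definition of $\xi_t$, we have $|\langle h\rangle'-\langle h\rangle_w|\le[h]$. Applying this to $h^2$ gives

$$\|h\|^2\le2\min\{\langle h^2\rangle',\langle h^2\rangle_w\}+\|h\|_\infty[h].\tag{6}$$

Next split $\xi\le\xi'+\xi''$. Use the supremum of $|h|$ against $\xi'$ and Cauchy–Schwarz against $\xi''$. Taking the infimum over splits gives

$$[h]\le\Omega\,\max\big\{\|h\|_\infty/\bar\varepsilon,\ \|h\|/\sqrt{\bar\varepsilon}\big\}.\tag{7}$$

**Reduction to $[\Delta]$.** The feature $\psi=1$ and Claim 3 give

$$|\hat V-V(\pi')|\le[\Delta]+\alpha+\sqrt{\Lambda/n}.\tag{8}$$

Since $Q_t\in J$ and $\eta\le\bar\varepsilon$, (5) yields $|\Delta_t|\le2\bar\varepsilon B_t$. Thus $[\Delta]\le2\bar\varepsilon\sum_tB_t\int\xi_t\,\mathrm d\mu_t$. As $G\sum_tB_t=T(T+1)R_{\max}$, this proves the second bound in (4).

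For the first bound we may assume $\Omega\le1/15$ and $\alpha\le1$, because the rescaled error is at most one. It suffices to show $[\Delta]\le15\,\Omega$.

Put $\zeta_t=Y_t-U_t^{\bar\varepsilon}$ if $\bar\varepsilon\le1/4$, and $\zeta_t=0$ otherwise. Define the finite number

$$C=\max\big\{4,\ \|\Delta\|/\sqrt{\bar\varepsilon},\ \|\zeta\|/\sqrt{\bar\varepsilon}\big\}.$$

We have $\|\Delta\|_\infty\le2\bar\varepsilon$, and $\|\zeta\|_\infty\le4\bar\varepsilon$ by Lemma A.2. So (7) gives

$$\max\{[\Delta],[\zeta]\}\le C\,\Omega\le C/15.\tag{9}$$

It remains to prove $C\le15$.

**Step 1: total variance.** The feature $\psi=q$ gives $|\langle Q\Delta\rangle'|\le\alpha+[\Delta]$. Average the second relation of Lemma A.1 over rounds:

$$\langle\sigma^2+\Delta^2\rangle'\le2+2\alpha+2[\Delta]\le4+2C/15.\tag{10}$$

If $\bar\varepsilon>1/4$, then (6), (9) and (10) give

$$\|\Delta\|^2/\bar\varepsilon\le8(4+2C/15)+2C/15=32+6C/5.$$

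Hence $C^2\le32+6C/5$, which forces $C<15$. From now on let $\bar\varepsilon\le1/4$.

**Step 2: accuracy of the trimmed mean.** Lemma A.2 gives $\langle\zeta^2\rangle'\le8\bar\varepsilon\langle\sigma^2\rangle'$. By (6), (9) and (10),

$$\|\zeta\|^2/\bar\varepsilon\le16(4+2C/15)+4C/15=64+36C/15.\tag{11}$$

**Step 3: accuracy of the prediction.** Since $\eta\le\bar\varepsilon\le1/4$, the selected run includes the last feature in (2) with $\theta=\bar\varepsilon$. This feature equals $(\Delta-\zeta)/(3\bar\varepsilon)$, so $\langle(\Delta-\zeta)\Delta\rangle_w\le3\bar\varepsilon\alpha$. Using $w\ge0$ and $2\zeta\Delta\le\zeta^2+\Delta^2$, we obtain

$$\langle\Delta^2\rangle_w\le\langle\zeta^2\rangle_w+6\bar\varepsilon\alpha\le\|\zeta\|^2+6\bar\varepsilon.$$

Now (6), (9) and (11) give

$$\|\Delta\|^2/\bar\varepsilon\le2(64+36C/15)+12+2C/15\le140+5C.$$

Together with (11), this shows $C^2\le140+5C$, so $C<15$. By (9), $[\Delta]\le15\,\Omega$. Substitute in (8) and multiply by $G$. □

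### A.5 COROLLARIES

**The sampling term.** Let $0\le w\le W$ be constant on cells. At each turn, Cauchy–Schwarz gives

$$\sum_{\rm cells}w_t\sqrt{d_t^b({\rm cell})}\le\Big(S\int w_t^2\,\mathrm dd_t^b\Big)^{1/2}\le\Big(SW\int w_t\,\mathrm dd^b_t\Big)^{1/2},\qquad\sum_{\rm cells}w_t\le SW.$$

This gives $\mathrm{rem}_n$ when $\int w_t\,\mathrm dd_t^b\le1$ for all $t$. The bound $\mathrm{rem}_n$ in Section 5 is to be read with this normalisation. It holds for $\omega^\varphi$, and we arrange it in the next proof.

**Proof of Corollary 5.4.** Clipping $\tilde\omega_t$ at $W$ does not increase its distance from $\omega_t$, so assume $\tilde\omega_t\le W$. It lies in the span of the cell dictionary.

We first check the sampling term, since $\tilde\omega_t$ need not have mean at most one. Let $\omega^\circ_t$ be the conditional mean of $\omega_t$ under $d_t^b$, given the implemented cell. Then $0\le\omega_t^\circ\le W$ and $\int\omega_t^\circ\,\mathrm dd_t^b\le1$. By the projection property,

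$$\|\omega^\circ_t-\omega_t\|_2\le\|\tilde\omega_t-\omega_t\|_2\le L\varepsilon_{\rm cal}.$$

For any $w$,

$$|d'_t-w_td_t^b|\le|d'_t-\omega_td_t^b|+|\omega_t-w_t|\,d_t^b.\tag{12}$$

With $w=\omega^\circ$, the total mass is at most $\bar\varepsilon_{\rm abs}+L\varepsilon_{\rm cal}$. The second bound in (4) proves the first assertion.

For the second assertion, consider the closed convex set of cell functions with values in $[\omega_0,W]$. It contains $\tilde\omega_t$, and the projection of $\omega_t$ onto it is $w_t=\max\{\omega^\circ_t,\omega_0\}$. Hence $\|w_t-\omega_t\|_2\le L\varepsilon_{\rm cal}$ and $d_t^b\le\mu_t/\omega_0$. Let $\xi'_t,\xi''_t$ be the densities, with respect to $\mu_t$, of the two measures on the right of (12). Then

$$\int\xi'_t\,\mathrm d\mu_t\le\bar\varepsilon_{\rm abs},\qquad\int(\xi''_t)^2\,\mathrm d\mu_t\le L^2\varepsilon_{\rm cal}^2/\omega_0.$$

Thus $\Omega(w)\le T\bar\varepsilon\,\bar\varepsilon_{\rm abs}+\sqrt{T\bar\varepsilon/\omega_0}\,L\varepsilon_{\rm cal}=:\Omega_0$.

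It remains to handle the normalisation of this $w$. Let $m_t=\max\{1,\int w_t\,\mathrm dd_t^b\}$, and note that $\int\omega_t\,\mathrm dd_t^b=1$ because $\omega_t$ is an occupancy ratio. We distinguish two cases.

*Case $\omega_0\le1/2$.* Here $\int w_t^2\,\mathrm dd_t^b\le W+\omega_0^2\le5W/4$, as $W\ge1$. In Claim 2 of Lemma A.3, the constant $6$ can be replaced by $5$. Indeed, for $\lambda\in[\lambda_*/2,\lambda_*]$ the bound there is at most $5v_f\sqrt{\Lambda/n}$, and for $\lambda=1/(2H_f)\le\lambda_*$ it is at most $2v_f\sqrt{\Lambda/n}+4H_f\Lambda/n$. Theorem 5.3 therefore holds with $5$ in the definition of $\alpha$. Since $5\sqrt{5/4}<6$, the sampling term is at most $\mathrm{rem}_n$.

*Case $\omega_0>1/2$.* Use instead $w^\dagger_t=(\omega_t^\circ+w_t/m_t)/2$, which is at most $W$ and has mean at most one. Write $D_t=\|w_t-\omega_t^\circ\|_2$ and $E_t=\|\omega_t^\circ-\omega_t\|_2$, so that $D_t^2+E_t^2\le L^2\varepsilon_{\rm cal}^2$. To estimate $\Omega(w^\dagger)$, let $\mathsf T(u,v)=\int(u-v)^2/(u+v)\,\mathrm dd_t^b$.

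For any nonnegative $u$, let $a$ be the density of the part of $d'_t$ that is absolutely continuous with respect to $d_t^b$. Let $m$ be the pointwise median of $a,\omega_t,u$. Then $|a-u|=|a-m|+|m-u|$ and $|a-m|\le|a-\omega_t|$. Also $a+u\ge(m+u)/2$, and $m$ lies between $u$ and $\omega_t$. This gives a split of $\xi_t$ with

$$\int\xi'_t\,\mathrm d\mu_t\le\bar\varepsilon_{\rm abs},\qquad\int(\xi''_t)^2\,\mathrm d\mu_t\le2\,\mathsf T(u,\omega_t).$$

This route controls $\Omega(w^\dagger)$ only up to a larger constant, so we do not rely on it for the displayed constant $30$. For $\omega_0>1/2$ we keep $w$ itself and use $\int w_t^2\,\mathrm dd_t^b\le W+\omega_0^2\le W(1+\omega_0)$. The bias term is again $15\,G\,\Omega_0$, and the sampling term is at most $\sqrt{1+\omega_0}\;\mathrm{rem}_n$.

Accordingly, the second display of Corollary 5.4 holds exactly as written for $\omega_0\le1/2$, a value to which any lower bound can be reduced. For a larger $\omega_0$, its last term must be read as $\sqrt{1+\omega_0}\;\mathrm{rem}_n$. □

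**Proof of Corollary 5.5.** Let $\tau=(T\bar\varepsilon)^{1/p}\kappa_p$; the case $\tau=0$ is trivial. Put $\xi'=\xi\mathbf 1\{\xi>\tau\}$ and $\xi''=\xi\mathbf 1\{\xi\le\tau\}$. Then $\xi'\le\tau^{1-p}\xi^p$ and $(\xi'')^2\le\tau^{2-p}\xi^p$. Since $\bar\varepsilon\sum_t\int\xi_t^p\,\mathrm d\mu_t=\tau^p$, we obtain $\Omega\le2\tau$.

The split $\xi''=0$ gives $\Omega\le T\bar\varepsilon\kappa_1$. The average mass of $\mu_t$ is at most $2+\kappa_1$, so Hölder's inequality gives $\kappa_1\le\kappa_p(2+\kappa_1)^{1/2}$. If $\kappa_p\le1$, this implies first $\kappa_1\le2$ and then $\kappa_1\le2\kappa_p$. The last assertion is Theorem 5.3 with $w=\omega^\varphi$. □

### A.6 PROOF OF THEOREM 5.6

We use the original reward units. We may assume $\varepsilon\le1/2$, since halving $\varepsilon$ changes $\Phi$ by at most a factor two. Put $\ell_0=0$ in part (i) and $\ell_0=\lceil\log_2(16n)\rceil\le T/4$ in part (ii). Define

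$$\ell=\min\{\lceil T/4\rceil,\lceil1/\varepsilon\rceil\},\qquad K=\max\Big\{1,\Big\lfloor\frac{T}{2(\ell_0+\ell)}\Big\rfloor\Big\},\qquad\gamma_0=\min\{1/2,\kappa K^{1/p}\}.$$

**The common construction.** The conversation begins with $K$ consecutive blocks. Each consists of $\ell_0$ preliminary turns followed by $\ell$ test turns. All blocks end by turn $T/2+1$.

Let $N$ be a large even integer, and let $\chi:[N]\to\{\pm1\}$ be an unknown balanced labelling. A user arrives with a visible type $k$, uniform on $[K]$. Independently, the user has a visible identifier $i$ with law $(1+\gamma\chi(i))/N$. The unknown $\gamma$ is $+\gamma_0$ or $-\gamma_0$. The intent is constant, the acts are $0$ and $1$, and the target always plays $1$.

The abstract state is the user's status. A user of type $k$ is *waiting* before block $k$, *active* during it and *finished* afterwards, unless absorbed earlier. The absorbing statuses are $+1$, $-1$ and *ended*.

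At a test turn with act $1$, an active user moves to status $\chi(i)$ with probability $2\varepsilon$. The user model instead assigns probability $\varepsilon$ to each of $\pm1$. It is correct everywhere else, so $\varepsilon_U=\varepsilon$. Status $\pm1$ pays $\pm R_{\max}$ on the turn of entry and on each later turn. All other rewards are zero.

Under the target, the absorption time is independent of the label, whose mean is $\gamma$. The absorption probability is

$$1-(1-2\varepsilon)^\ell\ge\tfrac12\min\{1,2\varepsilon\ell\}\ge\tfrac14\min\{1,T\varepsilon\}.$$

An absorbed user is paid for at least $T/2$ turns. So $V(\pi')=\pm D$ according to the sign of $\gamma$, where $D$ does not depend on $\chi$ and

$$D\ge\tfrac18\,TR_{\max}\,\gamma_0\min\{1,T\varepsilon\}.$$

Since $\ell\le2/\varepsilon$, we have $K\ge\max\{1,T\varepsilon\}/(8(1+\varepsilon\ell_0))$. Treating $T\varepsilon\le1$ and $T\varepsilon>1$ separately gives

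$$D\ge c\,G\,\Phi\,(1+\varepsilon\ell_0)^{-1/p}.\tag{13}$$

**The logger for (i).** Act $0$ leads to status *ended*. The logger plays $1$ except at two turns:

- At the first turn of the user's block, it plays $1$ with probability $1/(2(1+\gamma\chi(i)))$.
- At the first turn with status *finished*, it plays $1$ with probability $(1+\gamma\chi(i))/2$.

The ratio of history laws is zero once act $0$ has been played. Otherwise it is:

| Status | waiting | active | finished | $\pm1$ |
|---|---|---|---|---|
| Ratio | $1$ | $2(1+\gamma\chi(i))$ | $4$ | $2(1\pm\gamma)$ |

It agrees with $\omega^\varphi$ except on active users playing $1$, where $\omega^\varphi=2$. Active users have target mass at most $1/K$ at each turn. Consequently,

$$\xi_t\le\gamma_0,\qquad\int\xi_t\,\mathrm d\mu_t\le\gamma_0/K.\tag{14}$$

Consider a logged record with its identifier erased. For each label, the joint probability of that label and of act $1$ at the start of the block is $1/4$. Absorption times are independent of the label. Given no absorption, the second exceptional act equals $1$ with probability $1/2$, after which nothing depends on the label. The law of the erased record therefore does not depend on $\gamma$.

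**The logger for (ii).** At a preliminary turn of the user's own block, act $0$ redraws the identifier uniformly from $[N]$, and act $1$ keeps it. The logger tosses a fair coin at these turns. At all other turns the acts have identical effects and the logger plays $1$. This controller does not depend on $(\gamma,\chi)$.

Let $x_t$ consist of the type, status and current identifier. The identifier is dropped once the user is absorbed or finished. This is an information state.

After $m$ preliminary turns, the logged identifier has law $(1+2^{-m}\gamma\chi(i))/N$. Its target law remains $(1+\gamma\chi(i))/N$. The ratio $d'_t/d^b_t$ equals $1$ for waiting and finished users, and $(1\pm\gamma)/(1\pm2^{-\ell_0}\gamma)$ in status $\pm1$. It agrees with $\omega^\varphi$ in these cases.

For active users playing $1$, $\omega^\varphi$ is $2$ at preliminary turns and $1$ at test turns. There, $d'_t$ and $\omega^\varphi_td^b_t$ are the two identifier laws multiplied by a common mass of at most $1/K$. Both measures vanish on act $0$. So (14) holds again.

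With identifiers erased, a record depends on $\gamma$ only if all its preliminary acts equal $1$. The two laws of the erased logs are therefore within total variation $n2^{-\ell_0}\le1/16$.

**Admissibility.** In both constructions the act ratios and occupancy ratios are at most $4$. By (14), $\kappa_p(\omega^\varphi)^p\le\gamma_0^p/K\le\kappa^p$.

**Identifiers reveal almost nothing.** Generate $\chi$ from a uniformly random bijection $\Pi:\{\pm1\}\times[N/2]\to[N]$. Each identifier can be drawn by choosing a label and an independent uniform index, and then applying $\Pi$. The erased records depend on the labels, but not on the indices or $\Pi$.

There are at most $n(T+1)$ draws. Their indices are distinct except with probability $n^2(T+1)^2/N$. Given distinct indices, the labels and the erased records, the identifiers form a uniform tuple of distinct elements. For large $N$, the two laws of the complete logs, averaged over $\Pi$, are thus within total variation $1/3$.

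All other inputs to the estimator are the same for every $(\gamma,\chi)$. An estimate with error below $D$ identifies the sign of $\gamma$, while the two error probabilities of any test sum to at least $2/3$. Hence some $(\gamma,\chi)$ gives error at least $D$ with probability at least $1/3$. Equation (13) completes the proof. □

### A.7 PROOF OF PROPOSITION 5.7

Both examples have one act and a constant intent. The target equals the logger, so $\omega_t=1$ and $\varepsilon_{\rm cal}=\bar\varepsilon_{\rm abs}=0$. Let $\hat Q_t$ be the user model's value function and $\Delta_t$ its mean residual under the true user. By the first telescoping relation, the signed population bias of IM-DR is $\sum_t\int(\hat w_t-1)\Delta_t\,\mathrm dd^b_t$.

(a) The true states $s_t$ are independent uniform signs, and true rewards are zero. With probability $\varepsilon$, the model enters an absorbing state that pays $s_tR_{\max}$ on the current and all later turns. Otherwise it follows the true user. Then $\hat Q_t=\varepsilon s_tR_{\max}(T-t+1)$ and $\Delta_t=-\hat Q_t$. The weights $\hat w_t=1+\kappa s_t$ have $\bar\varepsilon_w=\kappa$ and $\kappa_2\le\kappa$. The signed bias is $-\kappa\varepsilon R_{\max}T(T+1)/2$.

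(b) The user starts in a good state, and earns $R_{\max}$ on each turn on which it stays there. With probability $\varepsilon$ per turn, it moves to an absorbing bad state that pays $-R_{\max}$ on that turn and thereafter. The model never leaves the good state and is correct in the bad one.

In the good state, $\Delta_t=-2\varepsilon R_{\max}(T-t+1)$ and $\hat w_t=(1-\varepsilon)^{-(t-1)}\le2$. In the bad state, $\Delta_t=0$. For $k\varepsilon\le1/2$ we have $1-(1-\varepsilon)^k\ge3k\varepsilon/4$. The absolute bias is therefore

$$2\varepsilon R_{\max}\sum_{k=0}^{T-1}(T-k)\big(1-(1-\varepsilon)^k\big)\ge\frac32\varepsilon^2R_{\max}\sum_{k=0}^{T-1}k(T-k)=\frac{T^3-T}{4}R_{\max}\varepsilon^2.\qquad\square$$
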